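# Tight Dimension-Free Imbalance Bounds for Price-Based Demand Response of Unknown Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator steers loads with unknown strongly convex costs by posting prices, and measures their total response exactly. We bound the cumulative imbalance between response and setpoint in terms of the mileage $M$, the total variation of the setpoint and of the response curve. If the response is strongly monotone with condition number $\kappa$, the optimal dimension-free imbalance is $\Theta(\kappa^{2/3}M)$. Nesterov's recursion attains it with momentum $1-\Theta(\kappa^{-1/3})$, whereas constant-step dual averaging and all methods that converge at the accelerated rate are polynomially worse. If the response is only $L$-Lipschitz and clearing prices are bounded by $R$, the optimal dimension-free imbalance over $T$ rounds is $\Theta(M^{3/5}(LRT)^{2/5})$ for $LR\le M\le cLRT$, where $c$ is a small constant. These lower bounds use a number of setpoints that grows with $\kappa$ or $T$. For a single setpoint, $O((LR+M)\log^2T)$ is achievable. With two setpoints and time-varying loads, $\Omega(M^{4/5}(LRT)^{1/5})$ is unavoidable in the same range of $M$.

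## I. Introduction

Demand response (DR) allows a fleet of buildings to provide fast grid services by following a power setpoint [2], [3]. Prices are a natural way to coordinate such a fleet. Each building responds to a common price and keeps its costs and limits to itself. The aggregator must then find the right price by trial, and every trial is implemented. A wrong price causes a physical imbalance.

Lesage-Landry and Callaway [1] apply distributed dual averaging to this problem. They seek a guarantee that is linear in the variation of the problem and independent of the horizon. Their analysis concerns the dynamic regret of the dual function and the path length $V_T$ of the optimal price. An operator, however, is judged on imbalance, and knows the mileage of the setpoint rather than $V_T$. The two variations can be unrelated. When saturation or activation prices flatten the response curve, a tiny change of setpoint moves the optimal price across the whole flat stretch.

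In this work, we ask how much imbalance a given mileage must cause. In optimization terms, we study the sum of the gradient norms at *all* points queried by a first-order method. The answer matches neither the rate $\kappa$ of gradient descent nor the rate $\sqrt\kappa$ of acceleration.

*Related work.* Dynamic regret and tracking bounds are usually expressed through the drift of the minimizer [1], [4], [5], sometimes together with the variation of the gradients [6]. We do not use the bound of [1]. For the Euclidean proximal function and a nonzero interior optimum, its constant $Y$ scales with the inverse step size, which is of order $T$. For our criterion, the contraction of the gradient method gives $O(\kappa M)$, and regularization turns this into $O(\sqrt{MLRT})$. We know of no better previous bounds for time-varying problems.

Our controller is Nesterov's constant-momentum scheme [7] with a different tuning. We analyze it as an inertial proximal method [8]. Methods for making gradients small [9], [10] control the last gradient only. For a fixed function, summability of the squared gradients along Nesterov's method appears in [11], and the transient growth of accelerated iterates is studied in [12].

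Prices that induce a target response are learned in [13], and are obtained from frequency measurements in [14]. The tension between searching slowly for a hidden threshold and overshooting it goes back to posted-price auctions [15], and our lower bounds build on it. Our scalar controller is related to the bisection with consistency checks of [16], where both drift and error are measured in price.

The contributions are the following:

- We prove the imbalance bounds $O(\kappa^{2/3}M)$ and $O((LR+M)^{3/5}(LRT)^{2/5})$ in every dimension, for time-varying loads and without knowledge of $M$ (Theorems 1 and 2).
- We prove matching lower bounds in high dimension. They hold for randomized controllers and time-invariant loads (Theorem 3). We also show that fast convergence forces a larger imbalance (Corollary 1).
- For the single-setpoint problem of [1], we give a controller whose imbalance is linear in the mileage up to logarithms, and we implement it on any connected network. We show that no such guarantee exists for two setpoints and time-varying loads (Theorems 4 and 5).

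## II. Preliminaries

This section introduces the model and the assumptions.

*Notation.* Norms are Euclidean. The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences. There are $T\ge2$ rounds and $m$ setpoints, for example one per zone. In round $t$, a *controller* posts a price $\nu_t\in\mathbb R^m$ and then observes the imbalance
$$e_t=\nabla f_t(\nu_t),\qquad f_t(\nu)=F_t(\nu)-\langle s_t,\nu\rangle .$$
Here $s_t$ is the setpoint and $\nabla F_t$ is the unknown aggregate response. Section IV derives this model from the buildings' problems. The cumulative imbalance and the mileage are
$$E_T=\sum_{t=1}^T\|e_t\|,\qquad M_T=\|\nabla f_1(0)\|+\sum_{t=1}^{T-1}\omega_t,\qquad \omega_t=\sup_\nu\|\nabla f_{t+1}(\nu)-\nabla f_t(\nu)\|.$$
The loads are *time-invariant* if $F_t=F$ for all $t$. If also $\nabla F(0)=0$, then $M_T=\sum_t\|s_t-s_{t-1}\|$ with $s_0=0$, which is the usual mileage of a regulation signal.

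*Background.* Every bound uses Assumption 1 together with either Assumption 2 or Assumption 3.

**Assumption 1.** Each $f_t$ is convex and has an $L$-Lipschitz gradient.

This holds when the buildings' costs are strongly convex.

**Assumption 2.** Each $f_t$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3.** Each $f_t$ has a minimizer $\nu_t^\star$ with $\|\nu^\star_t\|\le R$.

Assumption 3 only asks that a bounded price can meet the setpoint. It permits saturation and dead bands.

Controllers may know $T$ and the constants in the assumptions. Ours are deterministic and use only past imbalances. The lower bounds also cover randomized controllers that know the mileage budget and see $s_t$ before posting $\nu_t$.

For a proper closed convex function $\varphi$, let $\varphi_\lambda(x)=\min_u\{\varphi(u)+\|x-u\|^2/(2\lambda)\}$ be its Moreau envelope. We use three standard facts [17].

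- **(F1)** The envelope is convex, and $\langle\nabla\varphi_\lambda(x)-\nabla\varphi_\lambda(x'),x-x'\rangle\ge\lambda\|\nabla\varphi_\lambda(x)-\nabla\varphi_\lambda(x')\|^2$.
- **(F2)** If $h=\nabla\varphi_\lambda(x)$, then $h\in\partial\varphi(x-\lambda h)$ and $\varphi_\lambda(x)=\varphi(x-\lambda h)+\frac\lambda2\|h\|^2$.
- **(F3)** Every convex $f$ with a $1$-Lipschitz gradient equals $\varphi_1$ for a unique such $\varphi$. For $\lambda>1$, $\varphi_\lambda$ is the envelope of $f$ with parameter $\lambda-1$. It is $1/(\kappa+\lambda-1)$-strongly convex if $f$ is $1/\kappa$-strongly convex.

## III. Damped-Momentum Pricing

Algorithm 1 presents damped-momentum pricing (`DMP`). It corrects the price using the latest imbalance and an exponentially weighted average of imbalances with window $w$.

> **Algorithm 1:** `DMP`
>
> **Parameters:** $L$ and $w\ge2$. Set $\nu_1=0$ and $y_0=0$.
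>
> For $t=1,\dots,T$, post $\nu_t$, observe $e_t$, and update
> $$y_t=\frac{(w-1)y_{t-1}+e_t}{w},\qquad \nu_{t+1}=\nu_t-\frac{e_t+(w-1)y_t}{L}.\tag{1}$$

This is Nesterov's recursion with step $1/L$ and momentum $1-1/w$. Taking $w=1$ would give constant-step dual averaging, and the classical tuning is $w\asymp\sqrt\kappa$.

The choice of $w$ balances two effects. After a unit step of the setpoint, the price needs about $\kappa/w$ rounds to cross a flat stretch. Loads that activate along the way overshoot. The analysis shows that the squared overshoots sum to $O(w^2)$, so the overshoots themselves sum to $O(w\sqrt{\kappa/w})$. The two costs are equal at $w=\kappa^{1/3}$.

### A. Technical lemmas

We give three lemmas, which are proved in the Appendix. Dividing $f_t$ by $L$ leaves the prices in (1) unchanged, so we take $L=1$ in this subsection.

The usual potentials contain $f-\min f$, which can be of order $\kappa$ after a unit step. We replace it by the gap between a function and its envelope, which is only of order $w^2$. Set
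$$\lambda=4w^2,\qquad\tau=\kappa/w+4w .$$
Let $f=\varphi_1$ satisfy Assumptions 1 and 2. For a state $(\nu,y)$, define
$$g=\nabla f(\nu),\quad x=\nu-g,\quad z=\frac{(w-1)y+g}{w},\quad h=\nabla\varphi_\lambda(x),\quad P=\varphi(x)-\varphi_\lambda(x),$$
and
$$U=P+\frac{w(w-1)}2\|z-h\|^2+\frac{w(w+1)}2\|h\|^2,\qquad \Phi(f,\nu,y)=U+\frac18\|g-z\|^2 .$$

**Lemma 1.** Let $(\nu^+,y^+)$ result from one step of (1) on $f$, starting at $(\nu,y)$. Let $\rho=\sqrt{\Phi(f,\nu,y)}-\sqrt{\Phi(f,\nu^+,y^+)}$. Then $\rho\ge0$ and
$$\|\nabla f(\nu^+)\|\le\left(162\,\tau/w+30\sqrt\tau\right)\rho .$$

**Lemma 2.** We have $\sqrt{\Phi(f,0,0)}\le Cw\|\nabla f(0)\|$. If $\tilde f$ satisfies the same assumptions and $\|\nabla\tilde f-\nabla f\|\le\omega$ everywhere, then
$$\sqrt{\Phi(\tilde f,\nu,y)}\le\sqrt{\Phi(f,\nu,y)}+Cw\omega .$$

The lower bounds use independent zones with hidden activation prices. At price $p\in\mathbb R$, zone $i$ responds with
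$$p/\kappa+\tfrac12\max\{p-b_i,0\},\qquad b_i>0.\tag{2}$$
This is the response of two loads, one with cost $\kappa a^2/2$ on $\mathbb R$ and one with cost $b_ia+a^2$ on $a\ge0$. For $\kappa\ge2$, Assumptions 1 and 2 hold with $L=1$ and $\mu=1/\kappa$.

**Lemma 3.** Let $\delta>0$ and let $\ell\le\kappa/384$ be a positive integer. Put $N=16\ell$, $\sigma=\delta/\sqrt N$ and $B=\sigma\kappa/6$. Suppose that $N$ zones of the form (2) each have setpoint $\sigma$ for $\ell$ rounds. Their thresholds are independent and uniform on $[B,3B]$, and the controller can learn about them only through these zones' responses. Then, over these rounds,
$$\mathbb E\sum_t\|e_t\|\ge\frac{\kappa\delta}{3072\sqrt\ell}\qquad\text{or}\qquad\mathbb E\min_t\|e_t\|\ge\frac\delta8 .$$

### B. Imbalance analysis

We first bound the imbalance of `DMP` and then remove strong convexity. We then show that both bounds are tight.

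**Theorem 1 (Strongly monotone response).** Suppose Assumptions 1 and 2 hold and $2\le w\le2\sqrt\kappa$. Then `DMP` satisfies
$$E_T\le C\left(\kappa/w+\sqrt{\kappa w}\right)M_T .$$
In particular, $w=2\kappa^{1/3}$ gives $E_T\le C\kappa^{2/3}M_T$ for all $m$ and $T$.

*Proof.* Take $L=1$. Let $A_t=\sqrt{\Phi(f_t,\nu_t,y_{t-1})}$ and $\rho_t=A_t-\sqrt{\Phi(f_t,\nu_{t+1},y_t)}$. Lemma 2 gives
$$A_1\le Cw\|e_1\|,\qquad A_{t+1}\le A_t-\rho_t+Cw\omega_t .$$
Hence $\sum_{t<T}\rho_t\le CwM_T$. Since $\|e_{t+1}\|\le\|\nabla f_t(\nu_{t+1})\|+\omega_t$, Lemma 1 yields
$$E_T\le M_T+C(\tau+w\sqrt\tau)M_T .$$
Finally, $w\le2\sqrt\kappa$ implies $\tau\le17\kappa/w$. ∎

**Theorem 2 (Monotone response).** Suppose Assumptions 1 and 3 hold. There is a controller, depending only on $L$, $R$ and $T$, such that whenever $M_T\le LRT$,
$$E_T\le C\,(LR+M_T)^{3/5}(LRT)^{2/5}.$$

*Proof.* For a guess $\hat M\in[LR,2LRT]$, set
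$$\mu=L\big(\hat M/(LRT)\big)^{3/5},\qquad \Gamma=\mu RT=\hat M^{3/5}(LRT)^{2/5}.$$
A *run* applies `DMP`, tuned as in Theorem 1, to $f_t+\frac\mu2\|\cdot\|^2$. The gradients $\tilde e_t=e_t+\mu\nu_t$ are observable, and the condition number is $1+L/\mu\le3L/\mu$.

Because $\langle e_t,\nu_t-\nu_t^\star\rangle\ge0$, we have
$$\|e_t\|\le\|e_t+\mu(\nu_t-\nu_t^\star)\|\le\|\tilde e_t\|+\mu R.\tag{3}$$
A run started from the zero state in any round has mileage at most $M_T$. By Theorem 1, there is an absolute $C_1\ge1$ such that $\sum\|\tilde e_t\|\le C_1\Gamma$ during the run whenever $\hat M\ge M_T$.

Start with $\hat M=LR$. When this sum exceeds $C_1\Gamma$, double $\hat M$ and begin a new run. The guess never exceeds $\max\{LR,2M_T\}$.

It remains to bound the round $t+1$ that triggers a restart. It is not the first round of its run, because $\|\nabla f_{t+1}(0)\|\le LR\le\Gamma$. By (1), $(w-1)\|y_t\|$ is at most the sum accumulated up to round $t$. Hence $(L+\mu)\|\nu_{t+1}-\nu_t\|\le2C_1\Gamma$, and so $\|\tilde e_{t+1}\|\le3C_1\Gamma+\omega_t$.

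With (3), a run therefore costs at most $(4C_1+1)\Gamma$ plus one term $\omega_t$. The values of $\Gamma$ grow geometrically. The extra terms sum to at most $M_T\le M_T^{3/5}(LRT)^{2/5}$. ∎

**Theorem 3 (Lower bounds).** For every randomized controller, the following hold with time-invariant loads.

**(a)** If $\kappa\ge C$ and $\min\{m,T\}\ge32\kappa^{2/3}$, some instance satisfying Assumptions 1 and 2 has
$$\mathbb E\,E_T\ge c\,\kappa^{2/3}M_T>0.$$

**(b)** If $LR\le M\le cLRT$ and $m\ge CT^4$, some instance satisfying Assumptions 1 and 3 has $M_T\le M$ and
$$\mathbb E\,E_T\ge c\,M^{3/5}(LRT)^{2/5}.$$

*Proof.* By rescaling, take $L=1$, and $R=1$ in part (b). It suffices to prove the bounds on average over a random instance. Let $\ell=\lceil\kappa^{2/3}\rceil$, which is at most $\kappa/384$ for large $\kappa$. Under either alternative of Lemma 3, the $\ell$ rounds have expected imbalance at least $c\kappa^{2/3}\delta$.

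(a) Use the instance of Lemma 3 and keep its setpoint constant. Any additional zones have setpoint zero. Then $M_T=\delta$, and the claim follows.

(b) Set $\kappa=(T/M)^{3/5}$, $\delta=1/\kappa$ and $K=\lfloor M\kappa/2\rfloor\ge M\kappa/4$. Take $J=196T^2N$ blocks of $N$ zones, with independent thresholds distributed as in Lemma 3.

There are $K$ episodes of $\ell$ rounds. In each episode, a uniformly random block is *active*. Its zones have setpoint $\sigma$, and all other zones have setpoint zero. After the last episode, the setpoint stays constant.

The instance is admissible. Indeed, $K\ell\le M\kappa^{5/3}=T$, the mileage is at most $2\delta K\le M$, and $JN\le CT^4$. Strong convexity gives $\|\nu_t^\star\|\le\kappa\delta=1$.

We may assume $\mathbb E\,E_T\le\delta T$, since $\delta T=M^{3/5}T^{2/5}$. Call a block *fresh* if it has not yet been active and none of its zones has received a price above $B$. Such a price creates an imbalance of at least $B/\kappa=\sigma/6$ in an inactive zone. Thus at most $T+36E_T^2/\sigma^2$ blocks ever cease to be fresh.

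A fraction is at most its square root. The probability that a given episode selects a block that is not fresh is therefore at most
$$\frac{\sqrt T+6\,\mathbb E\,E_T/\sigma}{\sqrt J}\le\frac{7T\sqrt N}{14T\sqrt N}=\frac12 .$$
No earlier observation depends on the thresholds of a fresh block, so Lemma 3 applies conditionally on the past. We obtain
$$\mathbb E\,E_T\ge\tfrac K2\,c\,\kappa^{2/3}\delta\ge\tfrac c8\,M(T/M)^{2/5}.\qquad∎$$

Neither classical tuning attains these rates. With the Euclidean proximal function, exact consensus and no projection, the update of [1] reduces to $\nu_{t+1}=\nu_t-\alpha e_t$ with $\nu_1=0$.

**Corollary 1 (Classical tunings).**

**(a)** Let $m=1$ and fix any $\alpha>0$ in this update. Some instance satisfying Assumptions 1 and 2 has $E_T\ge\kappa M_T/2>0$ for all large $T$. If $LR\le M\le cLRT$, some instance satisfying Assumptions 1 and 3 has $M_T\le M$ and $E_T\ge c\sqrt{MLRT}$.

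**(b)** Let $\ell\le\kappa/384$ and $m=16\ell$. Suppose that, on every fixed $f$ satisfying Assumptions 1 and 2, a controller surely reaches $\|e_t\|\le\|\nabla f(0)\|/10$ within $\ell$ rounds. Then some such $f$ has $\mathbb E\,E_\ell\ge c\,\kappa M_\ell/\sqrt\ell>0$.

*Proof.* (a) Let $\delta>0$, and take $\delta=\frac12\sqrt{MLR/T}$ for the second claim. If $\alpha\ge2/L$, then $f=L\nu^2/2-\delta\nu$ gives $|e_t|\ge\delta$ in every round, which proves both claims.

Now let $\alpha<2/L$. On $f=\mu\nu^2/2-\delta\nu$, the price converges to $\delta/\mu$. Hence $\sum_t|e_t|\ge\delta/(\alpha\mu)>\kappa\delta/2$.

For the second claim, take $f_t=\delta\nu^2/(2R)-s_t\nu$, where $s_t=\pm\delta$ changes sign every $\lceil LR/\delta\rceil$ rounds. The mileage is at most $\delta+M/2\le M$. In each full period, either $|e_t|\ge\delta/2$ throughout one half, or the price travels a distance of at least $R$. Either case costs at least $LR/2$, and there are at least $cT\delta/(LR)$ full periods.

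(b) The hypothesis excludes the second alternative of Lemma 3. ∎

A method converging at the accelerated rate has $\ell=O(\sqrt\kappa\log\kappa)$. Its worst-case imbalance per unit of mileage is therefore $\Omega(\kappa^{3/4}/\sqrt{\log\kappa})$.

## IV. Distributed Online Demand Response

We now return to the buildings and consider a small number of setpoints.

### A. Formulation

Building $i\in\{1,\dots,n\}$ has a closed convex set $\mathcal A_{i,t}\subseteq\mathbb R^m$ of power adjustments and a continuous, $\gamma_i$-strongly convex cost $c_{i,t}$. The centralized problem is
$$\min_{a_i\in\mathcal A_{i,t}}\ \sum_ic_{i,t}(a_i)\qquad\text{s.t.}\qquad\sum_ia_i=s_t.\tag{4}$$
At price $\nu$, building $i$ implements the maximizer $a_{i,t}(\nu)$ of $\langle\nu,a\rangle-c_{i,t}(a)$ over $\mathcal A_{i,t}$. Let $F_t(\nu)$ be the sum of the maximal values. Then $\nabla F_t=\sum_ia_{i,t}$, and Assumption 1 holds with $L=\sum_i1/\gamma_i$. Up to the sign of $\nu$, the model of [1] is the case of $m=1$, quadratic costs and interval constraints.

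When $m=1$, every response is nondecreasing in the price, and the solution of (4) is $a^\star_{i,t}=a_{i,t}(\nu_t^\star)$. Consequently,
$$E_T=\sum_{t}\sum_i|a_{i,t}(\nu_t)-a^\star_{i,t}| .$$
In this case, the imbalance is exactly the total distance to the centralized dispatch.

As in [1], let building $i$ know a virtual setpoint $s_{i,t}$, with $\sum_is_{i,t}=s_t$.

**Corollary 2 (Network implementation).** Suppose the buildings form a fixed, known, connected graph of diameter $\Delta$, and neighbours exchange one vector of $\mathbb R^m$ per round. Let $H=2\Delta+1$. Any deterministic controller that uses only past imbalances can be implemented with
$$E_T\le H(E'+M_T),$$
where $E'$ is its imbalance on a subsequence of $\lceil T/H\rceil$ rounds whose mileage is at most $M_T$.

*Proof.* Hold each price for a block of $H$ rounds. The first round's local mismatches $a_{i,t}(\nu_t)-s_{i,t}$ are summed along a breadth-first tree, and the sum is sent back, within $2\Delta$ rounds. Every building then performs the same update. Within a block, the imbalance exceeds its first value by at most the variation in that block. Passing to the blocks' first rounds does not increase the mileage. ∎

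### B. One setpoint

**Theorem 4.** Let $m=1$ and suppose Assumptions 1 and 3 hold. There is a controller, depending only on $L$, $R$ and $T$, with
$$E_T\le C\left(LR\log T+M_T\log^2T\right).$$

*Proof.* Let $\bar p$ be the projection of $p$ onto $[-R,R]$, and put $r_t(p)=f_t'(\bar p)+L(p-\bar p)$. This function is nondecreasing and $L$-Lipschitz, and it changes by at most $\omega_t$ between rounds. Posting $\bar p$ reveals $r_t(p)$ and costs at most $|r_t(p)|$.

Set $K=\lceil\log_4T\rceil$, $N=2K+5$ and $\delta_k=2LR\cdot4^{-k}$. A *level-$k$ bracket* is a pair of points at which values were observed in the windows $[-2\delta_k,-\delta_k]$ and $[\delta_k,2\delta_k]$, respectively. The pair $(-3R,3R)$ has values in the level-$0$ windows in every round.

The controller keeps a stack of brackets of levels $0,\dots,k$, starting with this pair. It works inside the top bracket.

- If $k<K$, it makes an *attempt*. For each window of level $k+1$, it bisects the top bracket until an observed value falls in that window. If both searches succeed, it pushes the new bracket. The attempt fails as soon as an observation exceeds $3\delta_k$ in absolute value, or a search uses $N$ steps without success. On failure, it pops the top bracket.
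- If $k=K$, it posts one endpoint until an observation exceeds $3\delta_K$ in absolute value, and then pops the bracket.

A popped level-$0$ bracket is replaced by a new copy. The *lifetime* of any other bracket begins with the attempt that creates it. Lifetimes at the same level are disjoint.

We claim that a level-$k$ bracket is not popped while the variation during its lifetime is at most $\delta_k/10$. By monotonicity, all observations inside it are then at most $2.1\delta_k$ in absolute value. After $N$ unsuccessful bisection steps, the two search endpoints would have observed values on opposite sides of a window of width $\delta_k/4$. However, these values differ by at most $6LR\,2^{-N}+\delta_k/10<\delta_k/4$. This proves the claim.

Hence the number $n_k$ of pops at level $k$ is at most $10M_T/\delta_k$. There are at most $n_k+n_{k+1}+2$ attempts at level $k$. Apart from observations larger than $3\delta_k$, each attempt costs at most $6N\delta_k$.

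A larger observation ends a lifetime. If that lifetime has variation $v$, then $v>\delta_k/10$ and the observation is at most $2\delta_k+v\le21v$. Such observations cost at most $21M_T$ per level. The other rounds at level $K$ cost at most $3\delta_KT\le6LR$ in total. Therefore
$$E_T\le\sum_{k<K}6N(50M_T+2\delta_k)+21(K+1)M_T+6LR.\qquad∎$$

### C. Two setpoints

With a second setpoint, such as reactive power, polynomial dependence on the horizon becomes unavoidable.

**Theorem 5.** Let $m=2$ and $LR\le M\le cLRT$. For every randomized controller, some instance with time-varying loads satisfies Assumptions 1 and 3, has $M_T\le M$, and has
$$\mathbb E\,E_T\ge c\,M^{4/5}(LRT)^{1/5}.$$

*Proof.* Take $L=R=1$. Let $J$ be the largest multiple of $4$ not exceeding $(T/M)^{1/5}$, and set $d=J^{-2}$ and $G=J^{-3}$. Let $u_1,\dots,u_J$ be equally spaced unit vectors, in circular order. The caps $\{p:\|p\|\le1,\ \langle u_j,p\rangle\ge1-3d\}$ are disjoint because $\cos(\pi/J)<1-3d$.

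*The instance.* Draw $b_1,\dots,b_J$ independently and uniformly from $[1-3d,1-d]$. Let $\mathcal K$ be the unit disc cut by the *walls* $\langle u_j,p\rangle\le b_j$. Let $F$ be the Moreau envelope, with parameter $1$, of $G\operatorname{dist}(\cdot,\mathcal K)$. The response $\nabla F(\nu)$ has the direction of $\nu-\operatorname{proj}_{\mathcal K}\nu$ and has norm $\min\{G,\operatorname{dist}(\nu,\mathcal K)\}$.

A *sweep* consists of $J$ episodes of $J/4$ rounds. The setpoint in episode $j$ is $Gu_j/2$. It is met by the price $(b_j+G/2)u_j$, whose norm is at most $1$.

The walls are redrawn after each sweep. A sweep uses mileage at most $G/2+\pi G+2G\le6G$. We run $\lfloor M/(6G)\rfloor\ge M/(12G)$ sweeps, which take at most $MJ^5/24\le T$ rounds, and then keep $f_t$ fixed.

*What a price reveals.* Let $\hat\nu$ be the projection of $\nu$ onto the disc. We say that $\nu$ *hits* wall $j$ if $\langle u_j,\hat\nu\rangle>b_j$. A price hits at most one wall.

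If it hits none, the response is zero or has the unit direction $\hat\nu\in\mathcal K$. If it hits wall $i$, its projection onto the disc cut by that wall alone lies on the wall. This point is in cap $i$, so it is also the projection onto $\mathcal K$. The response then depends only on $\nu$ and $b_i$. It is a nonnegative combination of $u_i$ and a unit vector in cap $i$, so its unit direction lies in cap $i$.

It follows that a price that does not hit wall $j$ produces either no response or a response whose unit direction $u$ satisfies $\langle u,u_j\rangle\le1-d$. In episode $j$, its imbalance is at least $\frac G2\sqrt d=G/(2J)$. A wall that is never hit during the sweep thus costs at least $G/8$ in its own episode.

*Counting.* Call the first hit of wall $j$ *hard* if $\langle u_j,\hat\nu\rangle-b_j\ge G$, and *soft* otherwise. A hard hit has a response of norm $G$ and costs at least $G/2$.

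Call wall $j$ *low* if $b_j\le1-2d$. Reveal each $b_j$ to the controller at its first hit. Given the past, an unrevealed $b_j$ is uniform on an interval with right endpoint $1-d$, so its density on the low range is at most $1/d$. Only one cap can contain $\hat\nu$. Each round therefore makes a soft first hit on a low wall with probability at most $G/d=1/J$.

A sweep has $J^2/4$ rounds and, in expectation, $J/2$ low walls. Thus at least $J/4$ walls, in expectation, are hit hard or never hit. If the sweep costs $X$, the number of these walls is at most $2X/G+8X/G$. Hence $\mathbb EX\ge JG/40$. Summing over the sweeps gives $\mathbb E\,E_T\ge MJ/480$. ∎

## V. Conclusion

In this work, we determined the optimal dimension-free imbalance of price-based setpoint tracking with exact measurements. It is of order $\kappa^{2/3}M$ for a strongly monotone response, and of order $M^{3/5}(LRT)^{2/5}$ for a monotone one when $LR\le M\le cLRT$. A two-state recursion attains the first rate, and regularization with restarts gives the second. For a single setpoint, the imbalance is linear in the mileage up to logarithms. For fixed $m\ge2$, the optimal exponent of $T$ lies between $1/5$ and $2/5$, and its value remains open.

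## Appendix

### A. Proof of Lemma 1

By (F2), $g\in\partial\varphi(x)$ and $h\in\partial\varphi(x-\lambda h)$. Define
$$D=P-\tfrac\lambda2\|h\|^2=\varphi(x)-\varphi(x-\lambda h)-\lambda\|h\|^2,\qquad q=z-h.$$
The two subgradient inequalities give
$$0\le D\le\lambda\langle g-h,h\rangle.\tag{5}$$
Since $w\ge2$, the definition of $\Phi$ implies
$$\|h\|\le\frac{\sqrt\Phi}w,\quad\|q\|\le\frac{2\sqrt\Phi}w,\quad\|z\|\le\frac{3\sqrt\Phi}w,\quad\|g\|\le5\sqrt\Phi.\tag{6}$$

A superscript $+$ marks quantities evaluated at $(\nu^+,y^+)$. Write $\Delta h=h^+-h$ and $\Delta q=q^+-q$. The update is $y^+=z$ and $\nu^+=x-(w-1)z$. Therefore
$$x^+=x-wz^+,\qquad g^+-z^+=(w-1)(\Delta q+\Delta h).\tag{7}$$
Let $S=-\langle\Delta h,z^+\rangle=\langle\Delta h,x^+-x\rangle/w$. By (F1) and (F3),
$$S\ge4w\|\Delta h\|^2,\qquad S\ge\|z^+\|^2/\tau.\tag{8}$$

Convexity gives
$$\varphi(x^+)-\varphi(x)\le-w\langle g^+,z^+\rangle,\qquad\varphi_\lambda(x)-\varphi_\lambda(x^+)\le w\langle h,z^+\rangle .$$
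We add these inequalities, split $z^+=h^++q^+$, and use (5) and (7):
$$\begin{aligned}P^+-P&\le-w\langle g^+-h^+,z^+\rangle+wS\\&\le-\frac{D^+}{4w}-w\|q^+\|^2-w(w-1)\langle\Delta q+\Delta h,q^+\rangle+wS.\end{aligned}$$
The two quadratic terms of $U$ change according to
$$\tfrac12\|q^+\|^2-\tfrac12\|q\|^2=\langle\Delta q,q^+\rangle-\tfrac12\|\Delta q\|^2,$$
$$\tfrac12\|h^+\|^2-\tfrac12\|h\|^2\le\langle\Delta h,h^+\rangle=-S-\langle\Delta h,q^+\rangle .$$
Adding them with weights $w(w-1)$ and $w(w+1)$ yields
$$U^+-U\le-\frac{D^+}{4w}-w\|q^+\|^2-2w^2\langle\Delta h,q^+\rangle-w^2S-\frac{w(w-1)}2\|\Delta q\|^2 .$$
By Young's inequality and (8),
$$2w^2|\langle\Delta h,q^+\rangle|\le\frac w2\|q^+\|^2+2w^3\|\Delta h\|^2\le\frac w2\|q^+\|^2+\frac{w^2}2S .$$
Hence
$$U-U^+\ge\Xi:=\frac{D^+}{4w}+\frac w2\|q^+\|^2+\frac{w^2}2S+\frac{w(w-1)}2\|\Delta q\|^2.\tag{9}$$

From (7) and (8), we obtain
$$\|g^+-z^+\|^2\le2w(w-1)\|\Delta q\|^2+\tfrac w2S\le4\Xi .$$
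From (8) and $\tau\ge4w$, we also obtain
$$U^+\le D^++3w^2\|h^+\|^2+\tfrac{w^2}2\|q^+\|^2\le D^++6w^2\|z^+\|^2+7w^2\|q^+\|^2\le12\tau\Xi .$$
Together with (9), these bounds give $\Phi^+\le U^++\Xi/2\le\Phi-\Xi/2$ and $\Phi^+\le13\tau\Xi$. Thus $\rho\ge0$ and $\Phi\le27\tau(\Phi-\Phi^+)$.

Because $\Phi-\Phi^+\le2\rho\sqrt\Phi$, it follows that $\sqrt\Phi\le54\tau\rho$ and $\Phi-\Phi^+\le108\tau\rho^2$. Finally, by (6),
$$\|g^+\|\le\|z^+\|+2\sqrt\Xi\le\frac{3\sqrt\Phi}w+\sqrt{8(\Phi-\Phi^+)}\le\left(\frac{162\tau}w+30\sqrt\tau\right)\rho.\qquad∎$$

### B. Proof of Lemma 2

Inequality (5) gives $\|h\|\le\|g\|$ and $D\le\lambda\|g\|^2$. At the zero state, $z=g/w$. This proves the first claim.

For the second claim, a tilde marks quantities computed from $\tilde f$ at the same state. The vectors $g$, $x$ and $z$ each change by at most $\omega$. By (F2) and (F3),
$$P=\max_\xi\left\{f(\nu)-f(\xi)-\frac{\|g\|^2}2-\frac{\|x-\xi\|^2}{2(\lambda-1)}\right\}.\tag{10}$$
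The maximizer satisfies $h=\nabla f(\xi)$ and $\xi+(\lambda-1)h=x$.

The point $\tilde\xi+(\lambda-1)\nabla f(\tilde\xi)$ is within $\lambda\omega$ of $x$. Monotonicity of $\nabla f$ then gives $\|\tilde\xi-\xi\|\le\lambda\omega$, and so
$$\|\tilde h-h\|\le\frac{\lambda+1}{\lambda-1}\,\omega\le2\omega .$$

Now evaluate (10) at $\tilde\xi$. The function $\tilde f-f$ is $\omega$-Lipschitz, and $\nu-\tilde\xi=\tilde g+(\lambda-1)\tilde h$. Therefore
$$\tilde P-P\le\omega\|\nu-\tilde\xi\|+\omega\|g\|+\omega\|\tilde h\|+\omega^2\le\omega\big(\|\tilde g\|+\|g\|+\lambda\|\tilde h\|\big)+\omega^2 .$$
By (6), this is at most $C(w\omega\sqrt\Phi+w^2\omega^2)$. The same bound holds for the increase of each quadratic term of $\Phi$, because $g$, $z$ and $h$ move by at most $2\omega$. Hence $\tilde\Phi\le(\sqrt\Phi+Cw\omega)^2$. ∎

### C. Proof of Lemma 3

Condition on all randomness other than the $N$ thresholds. Zone $i$ is *discovered* when its price first exceeds $b_i$, and the excess is its *overshoot*. The zone is *low* if $b_i\le2B$.

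Given the past, the undiscovered thresholds are independent. Each is uniform on an interval with right endpoint $3B$, so its density on $[B,2B]$ is at most $1/B$.

Fix a round and its past. Let $\pi$ be the conditional expected number of low zones discovered in this round. Suppose $\pi\ge2$, and set $\theta=\pi B/(2N)$. Then $\theta\ge B/N\ge4\sigma$, because $\kappa\ge24N$.

The expected number of low zones discovered with overshoot at most $\theta$ is at most $N\theta/B=\pi/2$. By independence, some overshoot exceeds $\theta$ with probability at least $1-e^{-\pi/2}\ge1/2$. The imbalance of that zone is at least $\theta/2-\sigma\ge\theta/4$. Hence, whatever the value of $\pi$,
$$\pi\le2+\frac{16N}B\,\mathbb E\big[\|e_t\|\ \big|\ \text{past}\big].\tag{11}$$

Let $Y=\mathbb E\sum_t\|e_t\|$, and let $Z$ count the low zones that remain undiscovered after $\ell$ rounds. Summing (11) gives
$$\mathbb EZ\ge\frac N2-2\ell-\frac{16NY}B=\frac{3N}8-\frac{16NY}B .$$
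If the first alternative fails, then $Y<B/128$, and so $\mathbb EZ\ge N/4$.

An undiscovered zone supplies at most $3B/\kappa=\sigma/2$. Every round therefore has
$$\|e_t\|\ge\frac\sigma2\sqrt Z\ge\frac{\delta Z}{2N}.$$
Taking the minimum over rounds and then expectations gives the second alternative. ∎
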